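# Distributed Gradient Flow: Common Initialization, Algebraic Connectivity, and Saddle Point Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient flow (DGF) avoids a regular saddle point from almost every joint initial state. Agents are often started at one common point, however, and such states form a null set. This paper determines when a common random starting point suffices. It does if the algebraic connectivity of the graph, multiplied by the ratio of the consensus weight to the gradient weight, is at least the width of the range of local curvatures. This threshold is sharp on every connected graph in every dimension $d\ge2$. Below it, smooth coercive objectives with nearly identical Hessians can send any prescribed bounded set of common starting points to a single regular saddle. Distributed gradient descent has the same sharp threshold. In dimension one no threshold is needed.

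## I. Introduction

Consider $N$ agents who seek to minimize
$$f(x)=\sum_{n=1}^N f_n(x),$$
where only agent $n$ knows $f_n:\mathbb R^d\to\mathbb R$. Swenson, Murray, Poor, and Kar [1] showed that the initial states from which DGF converges to a regular saddle of $f$ form a null subset of $\mathbb R^{Nd}$. Independent random initializations therefore avoid the saddle.

In decentralized training it is usual to draw one point and give it to every agent (see, e.g., [2]). The initial state then lies in the $d$-dimensional consensus subspace, which is itself null and is generally not invariant. This raises a question: *can the stable manifold of a saddle contain a substantial part of the consensus subspace?*

We make two contributions. The first is an explicit condition under which almost every common starting point avoids all strict saddles (Theorem 2). The second is a proof that the constant in this condition cannot be improved on any graph (Theorem 3). We also show that the stable manifold can contain the entire consensus subspace (Theorem 4).

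### A. Setup and Main Results

**Assumption A.1.** The communication graph $G$ is connected, undirected, and unweighted, and $N\ge2$.

Let $\Omega_n$ be the set of neighbors of agent $n$. Let $L$ be the graph Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. DGF is the system
$$\dot x_n=\beta_t\sum_{m\in\Omega_n}(x_m-x_n)-\alpha_t\nabla f_n(x_n),\qquad t\ge0. \tag{1}$$
Distributed gradient descent (DGD) [3] is obtained by taking $t=0,1,\dots$ and replacing $\dot x_n$ with $x_n(t+1)-x_n(t)$.

**Assumption A.2.** Each $f_n$ is $C^2$, and $-\mu I\preceq\nabla^2f_n\preceq\ell I$ for constants $\ell,\mu>0$.

**Assumption A.3.** The weights are positive and $\gamma_t:=\beta_t/\alpha_t\to\infty$. For DGF, they are continuous and $\int_0^\infty\alpha_t\,dt=\infty$. For DGD, $\sum_t\alpha_t=\infty$ and $\beta_t\lambda_N+\alpha_t\ell<1$ for all $t$.

**Definition 1.** A critical point $x^*$ of $f$ is a *strict saddle* if $\nabla^2f(x^*)$ has a negative eigenvalue. It is a *regular saddle* if $\nabla^2f(x^*)$ is nonsingular and indefinite. A point $x_0\in\mathbb R^d$ is *captured* by $x^*$ if the process with $x_1(0)=\dots=x_N(0)=x_0$ satisfies $x_n(t)\to x^*$ for all $n$.

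**Theorem 2 (Evasion).** *Consider DGF or DGD under Assumptions A.1–A.3. Suppose that $d=1$, or that*
$$\lambda_2\gamma_t\ge\ell+\mu\quad\text{for all }t. \tag{2}$$
*Then the points captured by strict saddles form a null subset of $\mathbb R^d$. More precisely, for $q\geq 1$, those captured by critical points with at least $q$ negative Hessian eigenvalues form a set of Hausdorff dimension at most $d-q$.*

The saddles need not be regular or isolated. If the gradients are $\ell$-Lipschitz and $\gamma_t$ is nondecreasing, then (2) with $\mu=\ell$ reads $\alpha_0\le\beta_0\lambda_2/(2\ell)$.

Since $\gamma_t\to\infty$, inequality (2) always holds eventually. The main result shows that violating it at the start, by any margin, can be enough for capture.

**Theorem 3 (Capture below the threshold).** *Let $G$ satisfy Assumption A.1, let $d\ge2$, and let $\ell,\mu,\gamma>0$ satisfy*
$$\lambda_2\gamma<\ell+\mu .$$
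*Let $\varepsilon>0$ and let $K\subset\mathbb R^d$ be bounded. In each setting below there are coercive $C^\infty$ functions $f_n$ satisfying Assumption A.2 and*
$$\|\nabla^2f_n(x)-\nabla^2f_m(x)\|\le\varepsilon\quad\text{for all }x,n,m,$$
*such that one regular saddle of $f$ captures every point of $K$.*

*(i) DGF, with any weights satisfying Assumption A.3 such that $\gamma_t\ge\gamma$ for all $t$, and $\gamma_t=\gamma$ while $\int_0^t\alpha_s\,ds\le T_0$. The constant $T_0$ and the functions $f_n$ are chosen independently of the weights.*

*(ii) DGD, with $\alpha_t=\alpha(1+t/t_0)^{-\tau_\alpha}$ and $\beta_t=\beta(1+t/t_0)^{-\tau_\beta}$. Here $\alpha,\beta>0$ are any constants with $\beta/\alpha=\gamma$ and $\beta\lambda_N+\alpha\ell<1$, the exponents satisfy $0\le\tau_\beta<\tau_\alpha\le1$, and $t_0$ is sufficiently large.*

Thus any compactly supported distribution of the common starting point can lead to a saddle with probability one. Part (i) allows $\beta_t=\gamma$ and $\alpha_t=\min\{1,T_0/t\}$, which belong to the class of weights used in [1].

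The initial interval of constant $\gamma_t$ in part (i) is used to reach the exact threshold. Capture itself does not require it.

**Theorem 4 (Capture of every point).** *Let $G$ be the 4-cycle and let $d=2$. Suppose the DGF weights satisfy Assumption A.3, $\gamma_t$ is $C^1$, and $|\dot\gamma_t|/\beta_t$ is bounded. Then there are quadratic forms $f_n$ for which $0$ is a regular saddle of $f$ that captures every point of $\mathbb R^2$.*

This covers all power laws $\alpha_t=\alpha(1+t)^{-\tau_\alpha}$, $\beta_t=\beta(1+t)^{-\tau_\beta}$ with $0\le\tau_\beta<\tau_\alpha\le1$.

**Organization.** Sections I-B and I-C cover earlier work and notation. Section II puts DGF and DGD in a common form. Section III proves Theorem 2, Section IV proves Theorems 3 and 4, and Section V concludes.

### B. Literature Review

Saddle avoidance for centralized first-order methods is treated in [4]. Muşat and Boumal [5] recently gave a nonautonomous theory that allows vanishing steps and non-isolated saddles.

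The closest distributed results are [1] and the analysis of constant-step DGD by Daneshmand, Scutari, and Kungurtsev [6]. These results give null sets in the full state space, so they do not decide what happens under common initialization. The gradient-tracking result in [6] does use a lower-dimensional set of initial states, but that set is not the consensus subspace. Other guarantees rely on noise injected during the run [7], [8].

Two ideas below come from the theory of inertial manifolds. Lemma 5 adapts the invariant-cone estimate associated with the sharp spectral gap condition of Miklavčič [9] and Romanov [10]; see the survey [11]. Coupling modes during selected time intervals when the gap condition fails is an idea used by Eden, Zelik, and Kalantarov [12]. Lemma 6 is a version of the standard cone argument for center-stable sets (cf. [5]).

The main work here is the converse. The perturbations must be time-independent gradients, each depending on a single agent's state, and an open set must be captured exactly. To our knowledge, neither this phenomenon nor its threshold has been established before.

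### C. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for the all-ones vector. A bar denotes an average over agents. The consensus subspace is $\mathcal C=\{\mathbf 1\otimes x:x\in\mathbb R^d\}$, and $v=v_c+v_\perp$ is the decomposition along $\mathcal C\oplus\mathcal C^\perp$. Products of vectors in $\mathbb R^N$ are taken entrywise.

## II. Unified Setup: Continuous and Discrete Time

Let $h(x)=\sum_nf_n(x_n)$ and $Q=L\otimes I_d$. For DGF we use $\int_0^t\alpha_s\,ds$ as the time variable, as in [1], so that $\alpha_t\equiv1$. Let $Du=\dot u$ for DGF, and $Du=(u(t+1)-u(t))/\alpha_t$ for DGD. Both processes become
$$Dx=-\gamma_tQx-\nabla h(x).$$
The difference $v=x-x'$ of two solutions satisfies
$$Dv=-(\gamma_tQ+H_t)v,\qquad H_t=\int_0^1\nabla^2h(x'+sv)\,ds. \tag{3}$$

We repeatedly use the following estimate. Suppose $Du=-Mu+e$, where $M$ is symmetric with spectrum in $[m_1,m_2]$, and $\alpha_tm_2\le1$ in discrete time. Then
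$$-m_2|u|-|e|\ \le\ D|u|\ \le\ -m_1|u|+|e|. \tag{4}$$
In continuous time this holds almost everywhere. Assumption A.3 supplies the discrete-time condition in every use below.

In particular, (3) and (4) give
$$|v(t)|\ge c(t)|v(0)|, \tag{5}$$
where $c(t)>0$ does not depend on the pair of solutions.

## III. Saddle Point Evasion

We first show that the difference of two commonly initialized solutions retains a consensus component.

**Lemma 5.** *Under the hypotheses of Theorem 2, if $v(0)\in\mathcal C$, then $|v_\perp(t)|\le\sqrt N\,|v_c(t)|$ for all $t$.*

*Proof.* We may assume $v(0)\ne0$. Suppose (2) holds, and put $\rho=(\ell+\mu)/2$. The vector $e=((\ell-\rho)I-H_t)v$ satisfies $|e|\le\rho|v|$, so $|e_c|+|e_\perp|\le\sqrt2\rho|v|$. For $Z=|v_c|-|v_\perp|$, estimate (4) gives
$$DZ\ge-(\ell-\rho)|v_c|+(\ell-\rho+\lambda_2\gamma_t)|v_\perp|-\sqrt2\rho|v|.$$
While $Z\ge0$ we have $\sqrt2|v|\le2|v_c|$. Since $\lambda_2\gamma_t\ge2\rho$, it follows that
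$$DZ\ge-(\ell+\rho)Z. \tag{6}$$
In discrete time, $\alpha_t(\ell+\rho)\le\alpha_t\ell+\beta_t\lambda_2<1$. Hence $Z$ stays positive for both processes.

Now suppose $d=1$. The matrix $-(\gamma_tL+H_t)$ has nonnegative off-diagonal entries. For DGD, all entries of $I-\beta_tL-\alpha_tH_t$ are nonnegative, because every degree is at most $\lambda_N$. The coordinates of $v$ therefore keep a common sign, and $|v|\le\sum_n|v_n|=\sqrt N|v_c|$. ∎

Fix a strict saddle $x^*$. Split $\mathcal C=E_u\oplus E_s$ according to the negative and nonnegative eigenvalues of $\nabla^2f(x^*)$, and write $v_c=v_u+v_s$.

**Lemma 6.** *There is an open ball $\mathcal U$ about $\mathbf 1\otimes x^*$ with the following property. For all large integers $k$, any two solutions that lie in $\mathcal U$ for all $t\ge k$ satisfy*
$$|v_u(k)|\le|v_s(k)|+\frac{|v_\perp(k)|}{2\sqrt N}.$$

*Proof.* Let $H^*=\nabla^2h(\mathbf 1\otimes x^*)$. Its compression to $\mathcal C$ acts as $N^{-1}\nabla^2f(x^*)$. Choose $\sigma>0$ so that the eigenvalues of this compression on $E_u$ are at most $-\sigma$.

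Put $R=\max\{\ell,\mu\}$. Choose $0<\delta\le1/(2\sqrt N)$ with $(2+R)\delta\le\sigma/2$, and choose $\mathcal U$ so that $\|\nabla^2h-H^*\|\le\delta$ on it. By (4),
$$\begin{aligned}
D|v_u|&\ge\sigma|v_u|-\delta|v|-R|v_\perp|,\\
D|v_s|&\le\delta|v|+R|v_\perp|,\\
D|v_\perp|&\le-\lambda_2\gamma_t|v_\perp|+R|v|.
\end{aligned}$$
For $Z=|v_u|-|v_s|-\delta|v_\perp|$ and large $t$, we obtain
$$DZ\ge\frac\sigma2\big(|v_u|-|v_s|\big)+\Big(\delta\lambda_2\gamma_t-2R-\frac\sigma2\Big)|v_\perp|\ge\frac\sigma2Z.$$
If $Z(k)>0$, then $Z\to\infty$. This is impossible because $\mathcal U$ is bounded. ∎

*Proof of Theorem 2.* For large $k$, let $\mathcal B(\mathcal U,k)$ be the set of common starting points whose solutions lie in $\mathcal U$ for all $t\ge k$. For two such points, Lemmas 5 and 6 give $|v_u(k)|\le3|v_s(k)|$. With (5), this yields
$$c(k)|v(0)|\le|v(k)|\le4(1+\sqrt N)\,|v_s(k)|.$$
Thus $\mathcal B(\mathcal U,k)$ is a Lipschitz image of a subset of $E_s$, and its Hausdorff dimension is at most $\dim E_s$.

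Consider the points $\mathbf 1\otimes x^*$ for which $x^*$ is critical with at least $q$ negative Hessian eigenvalues. Countably many of their balls $\mathcal U$ cover them all. Every point captured by such an $x^*$ belongs to one of the corresponding sets $\mathcal B(\mathcal U,k)$. These sets are countable in number, and each has dimension at most $d-q$. ∎

## IV. Saddle Point Capture

The construction rests on a comparison of growth rates. A common displacement along a direction of curvature $a$ has rate $-a$. The slowest-decaying disagreement mode along a direction of curvature $-b$ has rate $b-\lambda_2\gamma$. If $a+b>\lambda_2\gamma$, the second outgrows the first. One weak coupling can copy a common displacement into disagreement, and a second can later use the relatively amplified copy to cancel the original.

### A. Intermediate Results

For Theorem 3 it suffices to capture a nonempty open subset of $\mathbb R^2$. Indeed, if $x_0$ lies in that set, replacing $f_n(x)$ by $s^2f_n(x_0+x/s)$ preserves all Hessian bounds and enlarges the captured neighborhood by the factor $s$. For $d>2$, add the same small positive definite quadratic in the remaining variables to each $f_n$.

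Write points of $\mathbb R^2$ as $(y,z)$. Put $\kappa=\lambda_2\gamma$, and fix
$$0<a<\ell,\qquad0<b<\mu,\qquad a+b>\kappa,\qquad0<\nu<\min\{\kappa,b\}.$$
Fix $\phi\in\mathbb R^N$ with $L\phi=\lambda_2\phi$ and $\overline{\phi^2}=1$. Note that $\bar\phi=0$.

All the objectives will be perturbations of one function,
$$F(y,z)=B(y)+\frac a2z^2-\zeta(y)\,z_0^2\,\psi(z/z_0).$$
Its ingredients are smooth and are chosen as follows.

- $B$ is even and equals $-by^2/2$ on $[-7,7]$. On $[0,\infty)$, $B''$ is nondecreasing and eventually equals $a$. Hence $B'$ has exactly one positive zero $y^*>7$, and $B''(y^*)>0$.
- $0\le\zeta\le1$, with $\zeta=0$ for $y\le1$ and $\zeta=1$ for $y\ge2$.
- $\psi$ is even and equals $(a+\nu)z^2/2$ on $[-1,1]$. Its derivative has compact support, and $-(\ell-a)/2\le\psi''\le a+\nu$.

We have $\nabla^2F=\operatorname{diag}(B'',a-\zeta\psi''(z/z_0))+O(z_0)$ uniformly. Fix $z_0>0$ so small that all eigenvalues of $\nabla^2F$ lie in a compact subinterval of $(-\mu,\ell)$.

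The function $F$ grows quadratically. Consequently, smooth functions $f_n$ satisfy the coercivity and Hessian requirements of Theorem 3 whenever $\sup\|\nabla^2(f_n-F)\|$ is small enough.

For $y\ge2$ and $|z|\le z_0$ we have $F=B(y)-\nu z^2/2$. The next lemma reduces capture to one scalar condition in this region.

**Lemma 7.** *Let $2\le y_-<y^*<y_+$ and $\mathcal R=[y_-,y_+]\times[-z_0,z_0]$. There is $\theta>0$ with the following property. Suppose Assumptions A.1–A.3 hold, $\gamma_t\ge\gamma$, and on $\mathcal R$*
$$f_n=F+\pi_n(y)+e_nz,\qquad|\pi_n'|,\ |\pi_n''|,\ |e_n|\le\theta,$$
*with constants $e_n$. Then $f$ has exactly one critical point in $\mathcal R$, and it is a regular saddle. All agents converge to it if, at some time,*
$$y_n\in(y_-,y_+)\ \text{ and }\ |z_n|\le\theta\ \text{ for all }n,\qquad\bar z=\bar e/\nu.$$

*Proof.* For small $\theta$, the function $B'+\bar\pi'$ has a unique zero $\hat y$ in $[y_-,y_+]$. It equals $g(y)(y-\hat y)$ with $0<g_0\le g\le\ell$. The critical point is $(\hat y,\bar e/\nu)$, and it is a regular saddle.

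While all agents lie in $\mathcal R$,
$$D\bar z=\nu\bar z-\bar e,\qquad D|z_\perp|\le-(\kappa-\nu)|z_\perp|+\sqrt N\theta.$$
Thus $\bar z$ is constant and $z_n=O(\theta)$. The $y$-system preserves the coordinatewise order, as in the case $d=1$ of Lemma 5. Moreover, each $B'+\pi_n'$ is negative at $y_-$ and positive at $y_+$. Hence no agent leaves $\mathcal R$.

The gradients are then bounded, so $D|x_\perp|\le-\lambda_2\gamma_t|x_\perp|+O(1)$, which gives $x_\perp\to0$. Finally, $D|\bar y-\hat y|\le-g_0|\bar y-\hat y|+o(1)$, so $\bar y\to\hat y$. ∎

### B. Proof of Theorem 3(ii)

We treat discrete time first because it is simpler. Fix a large integer $J$, and take $t_0$ so large that $\alpha_t\ge\alpha/2$ for $t\le J$.

Define $y^0,\dots,y^{J+1}$ by $y^J=3$ and $y^{t+1}=(1+\alpha_tb)y^t$. When every objective equals $F$, the points $(y^t,0)$ form a consensus trajectory. Let $r_t=\partial_z^2F(y^t,0)\in[-\nu,a]$. The number of $t\le J$ with $r_t\ne a$ is bounded independently of $J$.

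Let $u_0=u$, $u_J=-u$, and $u_t=0$ otherwise. Using cutoffs in disjoint small discs, modify $F$ to obtain $f_n$ so that, near $(y^t,0)$ for each $t\le J$, it equals the second-order Taylor polynomial of $F$ plus
$$u_t\phi_n\,(y-y^t)z.$$
This changes the Hessian by $O(|u|)$, with a constant independent of $J$, plus an error that vanishes with the radii of the discs.

For a common starting point $(y^0+\xi,w)$ close enough to $(y^0,0)$, the displacement from the reference trajectory evolves exactly linearly up to time $J+1$. Step $0$ creates the $y$-disagreement $-\alpha_0uw\phi$, and step $J$ feeds it into $\bar z$. Using $\bar\phi=0$ and $\overline{\phi^2}=1$, we get
$$\bar z(J+1)=w\left[\prod_{t=0}^J(1-\alpha_tr_t)-\alpha_0\alpha_Ju^2\prod_{t=1}^{J-1}(1+\alpha_tb-\beta_t\lambda_2)\right].$$
Both products are positive, so we can choose $u$ to make the bracket vanish. Then
$$\limsup_{t_0\to\infty}u^2\le C\left(\frac{1-\alpha a}{1+\alpha(b-\kappa)}\right)^J,$$
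with $C$ independent of $J$. The ratio is less than one because $a+b>\kappa$. Taking first $J$ and then $t_0$ large makes the Hessian perturbation as small as required.

Apply Lemma 7 at time $J+1$, with $y_-=3+\min\{1,\alpha b\}$, with $y_+>\max\{y^*,y^{J+1}\}$, and with $\pi_n=e_n=0$. It shows that a neighborhood of $(y^0,0)$ is captured. ∎

### C. Proof of Theorem 3(i)

In continuous time, different trajectories visit the same location at different times. We therefore cannot assign an independent quadratic to each time. Instead we construct a two-parameter family of trajectories and recover the objectives from it.

Lemma 8 chooses the Hessians along a reference path, subject to an integrability condition. Lemma 9 then constructs the objectives.

Put $\tau_j=b^{-1}\log j$ and $r(\tau)=\partial_z^2F(e^{b\tau},0)$. Thus $r=a$ for $\tau\le0$, and $r=-\nu$ for $\tau\ge\tau_2$. For $V_n=(V_n^y,V_n^z)$, consider
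$$\dot V_n=-\gamma(LV)_n-H_nV_n,\qquad H_n(\tau)=\begin{pmatrix}-b+m_n(\tau)&k_n(\tau)\\k_n(\tau)&r(\tau)\end{pmatrix}. \tag{7}$$

**Lemma 8.** *For every small $\eta>0$ there are $T>0$, smooth functions $m_n,k_n$, and solutions $P,A$ of (7) with the following properties.*

*(a) For $\tau\le-T-1$, we have $m=k=0$ and $P_n=(be^{b\tau},0)$. Also, $A_n$ is independent of $n$ and is not parallel to $P_n$.*

*(b) For $\tau\ge\tau_3$, we have $k=0$, $m$ is constant, and $\bar P^z=\bar A^z=0$.*

*(c) As $\eta\to0$, we have $m,k=o(1)$ and $P_n=be^{b\tau}\big((1,0)+o(1)\big)$, uniformly for $\tau\le\tau_6$.*

*(d) $\langle\dot H_nA_n,A_n\rangle=0$ everywhere, and $\det(P_n,A_n)\ne0$ on the support of $\dot H_n$.*

*Proof.* Let $U$ and $A$ solve (7) with $U_n(-T-1)=(1,0)$ and $A_n(-T-1)=(1,1)$. Put $P=be^{-b(T+1)}U$.

We will prescribe $k$ and determine $m$ jointly with $A$, starting from $m=0$, through
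$$\dot m_n=-2\dot k_n\xi_n-\dot r\,\xi_n^2,\qquad\xi_n=A_n^z/A_n^y. \tag{8}$$
On intervals where $k$ and $r$ are constant, this means $\dot m=0$. Equation (8) is the identity in (d).

Let $\chi\ge0$ be smooth, with support in $(0,1)$ and integral one.

1\. *(Create disagreement.)* For $\tau\le-T$, set $k=-\eta\chi(\tau+T+1)\phi$. Up to a time shift, this step does not depend on $T$. Smooth dependence on $\eta$ and variation of constants give $m=O(\eta)$ and
$$\begin{aligned}
U(-T)&=(e^b\mathbf 1,\,0)+O(\eta),\\
(A-U)(-T)&=\big(\eta c_1\phi+O(\eta^2),\ e^{-a}\mathbf 1+O(\eta)\big),
\end{aligned}$$
where $c_1=\int_0^1e^{(b-\kappa)(1-s)-as}\chi(s)\,ds>0$. On $[-T-1,-T]$, both $A_n^y$ and $\det(U_n,A_n)$ are positive for small $\eta$, since they are positive for $\eta=0$.

2\. *(Amplify it.)* On $[-T,0]$, set $k=0$. Define $T$ by
$$\eta^2c_1e^{(a+b-\kappa)T}=1.$$
Since $a+b>\kappa$, we have $T\to\infty$ and $\eta T\to0$.

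The $y$-components evolve under the constant symmetric matrix $S=bI-\gamma L-\operatorname{diag}(m)$. Its top eigenvector is $\mathbf 1+O(\eta)$. We can therefore choose $\omega=O(\eta^2)$ so that the solution $W=A-(1+\omega)U$ has $W^y(-T)$ orthogonal to this eigenvector.

The eigenvalues of $S$ are $b-\gamma\lambda_j+O(\eta)$. The spectral projections of the eigenvalue clusters converge to those of $L$. Since $\eta T\to0$, it follows that
$$W^y(0)=\eta c_1e^{(b-\kappa)T}(\phi+o(1)).$$
The $z$-components evolve under $-aI-\gamma L$. Using $e^{-(a+b)T}=O(\eta^2)$, we obtain
$$\begin{aligned}
U(0),\ A(0)&=e^{b(T+1)}\big(\mathbf 1+o(1),\ O(\eta^2)\big),\\
W(0)&=\eta^{-1}e^{-aT}\big(\phi+o(1),\ \eta(e^{-a}\mathbf 1+o(1))\big).
\end{aligned} \tag{9}$$
Property (c) holds up to time $0$, because $\|e^{(S-bI)s}-e^{-\gamma Ls}\|=o(1)$ uniformly for $0\le s\le T$.

3\. *(Cancel the means.)* For $\tau\ge0$, set $k=\eta\hat k$, where
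$$\hat k(\tau)=\delta^{-1}\chi\big((\tau-\tau_2)/\delta\big)\,(u_0\mathbf 1+u_1\phi).$$
The parameters $0<\delta<\tau_3-\tau_2$ and $u=(u_0,u_1)$ will be chosen below.

Divide $U,A,W$ by their prefactors in (9), and divide their $z$-components by a further factor $\eta$. In these variables, (7) and (8) read
$$\begin{aligned}
\dot V^y&=(b-\gamma L)V^y-mV^y-\eta^2\hat kV^z,\\
\dot V^z&=-(r+\gamma L)V^z-\hat kV^y,\\
\dot m_n&=-\eta^2\big(2\dot{\hat k}_n\xi_n+\dot r\,\xi_n^2\big).
\end{aligned}$$
For fixed $\delta$, the equations and initial data converge as $\eta\to0$. In the limit problem,
$$m=0,\qquad A=U,\qquad U^y=e^{b\tau}\mathbf 1,\qquad W^y=e^{(b-\kappa)\tau}\phi.$$
In particular, $A_n^y$ stays away from zero. Hence for small $\eta$ the solutions exist on $[0,\tau_6]$. They depend continuously on $u$ and converge to the limit solutions, uniformly for $u$ in compact sets.

We now analyze the limit problem. On $[0,\tau_2]$, $U^z=0$ and $W^z$ is a positive multiple of $\mathbf 1$, so $\det(U_n,W_n)>0$. At time $\tau_2+\delta$, variation of constants gives
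$$(\bar U^z,\bar W^z)=(-I_0u_0,\ I_2-I_1u_1), \tag{10}$$
where $I_0,I_1,I_2$ depend only on $\delta$ and have positive limits as $\delta\to0$. The affine map (10) is invertible, and its zero $u^\delta$ stays bounded.

For $|u-u^\delta|\le1$, the limit solutions are bounded independently of $\delta$, because $\int|\hat k|$ is. The terms containing $\hat k$ cancel in the derivative of
$$\det(U_n,W_n)=U_n^yW_n^z-U_n^zW_n^y.$$
This determinant therefore changes by $O(\delta)$ on $[\tau_2,\tau_2+\delta]$. Fix $\delta$ so small that it stays positive there, for all $n$ and all $|u-u^\delta|\le1$.

For small $\eta$, the determinants remain positive on $[0,\tau_2+\delta]$. Also, the map $u\mapsto(\bar U^z,\bar W^z)(\tau_2+\delta)$ is uniformly close to (10) on the disc $|u-u^\delta|\le1$. By Brouwer's fixed point theorem it has a zero in that disc. Choose this $u$.

After time $\tau_2+\delta$, every solution satisfies $\frac{d}{d\tau}\bar V^z=\nu\bar V^z$, so both means remain zero. The pairs $(P,A)$ and $(U,W)$ span the same space of solutions. This proves (b) and (d), and convergence to the limit problem completes (c). ∎

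Define
$$X_n(\tau,w)=\Gamma_n(\tau)+wA_n(\tau),\qquad\Gamma_n(\tau)=\int_{-\infty}^\tau P_n(s)\,ds.$$

**Lemma 9.** *For small $\eta$, there are smooth functions $f_n$ and a number $w_0>0$ such that*
$$\partial_\tau X_n=-\gamma(LX)_n-\nabla f_n(X_n)\quad\text{for }-T-2\le\tau\le\tau_6,\ \ |w|<w_0. \tag{11}$$
*As $\eta\to0$, $\sup\|\nabla^2(f_n-F)\|=o(1)$. For $y\ge5$, $f_n-F=\pi_n(y)+e_nz$ is a quadratic polynomial whose nonconstant coefficients are $o(1)$.*

*Proof.* 1\. *(Check integrability.)* The gradient required by (11) is
$$G_n:=-\partial_\tau X_n-\gamma(LX)_n.$$
By (7), $G_n=g_n(\tau)+wH_nA_n$, where $\dot g_n=H_nP_n$. The symmetry of $H_n$ and Lemma 8(d) give
$$\langle\partial_\tau G_n,\partial_wX_n\rangle-\langle\partial_wG_n,\partial_\tau X_n\rangle=w\langle\dot H_nA_n,A_n\rangle=0.$$
Thus the form $\langle G_n,dX_n\rangle$ is closed.

2\. *(Construct a potential near the path.)* By Lemma 8(c), $\Gamma_n(\tau)=e^{b\tau}((1,0)+o(1))$ for $\tau\le\tau_6$. This curve is a graph over the $y$-axis with slope $o(1)$. At each of its points, at least one of the following definitions of a local vector field applies.

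- If $\det(P_n,A_n)\ne0$, then $X_n$ is a local diffeomorphism at $(\tau,0)$. Use $G_n\circ X_n^{-1}$.
- If $H_n$ is constant near $\tau$, use $x\mapsto g_n(\tau)+H_n(x-\Gamma_n(\tau))$. This affine field is locally independent of $\tau$.

Both fields are curl-free, and both take the value $G_n$ at $X_n$. They therefore agree near any point of the curve where both definitions apply.

The fields glue on a thin strip around the embedded arc $\Gamma_n([-T-3,\tau_6])$. The result is the gradient of a smooth function $f_n^0$, which satisfies $\nabla f_n^0\circ X_n=G_n$ for small $w$. Differentiating this identity in the first case, and using the formula in the second, gives $\nabla^2f_n^0(\Gamma_n)=H_n$.

3\. *(Extend.)* Put $\Delta_n=f_n^0-F$. Along the arc, $\nabla^2F=\operatorname{diag}(-b,r)+o(1)$, so $\nabla^2\Delta_n=o(1)$. By Lemma 8(a), $\nabla\Delta_n$ vanishes at the initial end. The arc has bounded length, so $\nabla\Delta_n=o(1)$ along it.

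Near the part of the arc with $y\ge7/2$, Lemma 8(b) gives $\nabla^2\Delta_n=\operatorname{diag}(m_n,0)$. There $\Delta_n$ is a polynomial of the asserted form. Extend it to $\{y\ge4\}$ by the same formula.

Let $E$ be the union of this half-plane and a closed strip around the rest of the arc, bounded above and below by vertical translates of the arc. If the strip is thin enough, then $\nabla^2\Delta_n=o(1)$ on $E$. Since the slope of the arc is at most one, any two points of $E$ are joined within $E$ by a path of length at most four times their distance.

Apply Lemma 10 in the Appendix with $E'=\Gamma_n([-T-2,\tau_6])\cup\{y\ge5\}$. Adding the resulting extension to $F$ gives $f_n$. ∎

We now complete the proof of Theorem 3(i). Take $\eta$ small and set $T_0=\tau_6+T+2$.

By Lemma 8(a), the states $X(\tau',w)$ with $-T-2<\tau'<-T-1$ and $|w|<w_0$ lie in $\mathcal C$. For small $w_0$ they fill an open subset of $\mathcal C$.

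Since $\gamma_t=\gamma$ up to time $T_0$, equation (11) shows that DGF carries each of these states to $X(\tau_6,w)$. After shrinking $w_0$, the agents there satisfy $y_n=6+o(1)$ and $z_n=o(1)$. Moreover, by Lemma 8(b),
$$\nu\bar z-\bar e=\frac{d\bar z}{dt}=\bar P^z+w\frac{d\bar A^z}{d\tau}=0.$$
Lemma 7, with $y_-=5$ and $y_+=y^*+1$, shows that all these solutions converge to the same regular saddle. ∎

### D. A Quadratic Example: Proof of Theorem 4

Label the agents $(i,\pm)$ for $i=1,2$, and join two agents when they differ in exactly one label. Give them quadratic forms with Hessians $sH_{(i,\pm)}$, where
$$H_{(1,\pm)}=\begin{pmatrix}-3&\mp\eta\\\mp\eta&-1\end{pmatrix},\qquad H_{(2,\pm)}=\begin{pmatrix}4&\pm1\\\pm1&-1\end{pmatrix}.$$
The constants $\eta,s>0$ will be chosen below. The sum is $f=s(y^2-2z^2)$, which has a regular saddle at $0$.

Let $H$ be the block diagonal matrix with these blocks. After the time change of Section II, the flow is $\dot x=-(\gamma_tQ+sH)x$, and the hypothesis on the weights becomes $|\dot\gamma_t|\le C\gamma_t$.

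1\. *(Split by symmetry.)* The complementary subspaces
$$\mathcal V_y=\{x_{(i,\pm)}=(y_i,\pm z_i)\},\qquad\mathcal V_z=\{x_{(i,\pm)}=(\pm y_i,z_i)\}$$
are invariant under $Q$ and $H$. The quadratic form of $H$ is positive on $\mathcal V_y\cap\mathcal C$. Hence $\gamma_tQ+sH$ is uniformly positive definite on $\mathcal V_y$ for large $t$, and all solutions in $\mathcal V_y$ tend to zero.

By linearity, it remains to find $s$ for which the solution $x\in\mathcal V_z$ starting at $\mathbf 1\otimes(0,1)$ tends to zero.

2\. *(Set up a shooting argument.)* Within $\mathcal V_z$, the cone $\{|x_c|>|x_\perp|\}$ has two components, distinguished by the sign of $\bar z$. By (6), it is forward invariant from any time after which $\lambda_2\gamma_t\ge2s\|H\|$.

Let $\Sigma_\pm$ be the set of $s>0$ for which $x$ eventually stays in the component with $\pm\bar z>0$. These sets are disjoint. They are open by invariance and continuous dependence on $s$. Since $\inf_t\gamma_t>0$, all small $s$ belong to $\Sigma_+$.

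If $s$ belongs to neither set, then $|x_c|\le|x_\perp|$ for all large $t$. In that case
$$\frac d{dt}|x|^2\le-(\lambda_2\gamma_t-2s\|H\|)|x|^2,$$
so $x\to0$. Since $(0,\infty)$ is connected, it suffices to show that $\Sigma_-$ is nonempty.

3\. *(Find an eigenvector that changes sign.)* In the coordinates $(y_1,y_2,-z_2,-z_1)$ on $\mathcal V_z$, the operator $gQ+H$ is
$$M(g)=\begin{pmatrix}3g-3&-g&0&\eta\\-g&3g+4&-1&0\\0&-1&g-1&-g\\\eta&0&-g&g-1\end{pmatrix}.$$
The matrix $M(g)/(1+g)$ is an affine function of $g/(1+g)\in[0,1]$.

First take $\eta=0$. For $0<g<\infty$, the Perron–Frobenius theorem shows that the lowest eigenvalue is simple and has a positive eigenvector. It is also simple at $g=0$ and $g=\infty$, with eigenvectors $(1,0,0,0)$ and $(0,0,1,1)$.

By compactness, simplicity persists for a small $\eta>0$, which we now fix. The gap above the lowest eigenvalue of $M(g)$ is then at least some $c_0>0$. There is a smooth unit eigenvector $\Psi(g)$ for the lowest eigenvalue with
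$$|\Psi'(g)|=O\big((1+g)^{-2}\big),\qquad\Psi(\infty)=(0,0,1,1)/\sqrt2,$$
and $\Psi(0)$ has sign pattern $(+,0,0,-)$. In particular, $x(0)=(0,0,-1,-1)$ has positive inner product with $\Psi(0)$, whereas $\Psi(\infty)$ is a consensus vector with $\bar z<0$.

4\. *(Follow the eigenvector.)* Put $g_t=\gamma_t/s$, so that $\dot x=-sM(g_t)x$. Let $\omega=\langle x,\Psi(g_t)\rangle/|x|$. Since $|\dot g_t|\le Cg_t$, the quantity $|\Psi'(g_t)\dot g_t|$ is bounded by a constant $C_1$ independent of $s$. Hence, while $\omega\ge0$,
$$\dot\omega\ge sc_0\,\omega(1-\omega^2)-C_1.$$
As $s\to\infty$, $\omega(0)$ tends to a limit $\omega_0>0$. For large $s$ we therefore have $\omega(0)>\omega_0/2$, and $\dot\omega\ge1$ whenever $\omega_0/2\le\omega\le0.9$. Thus eventually $\omega\ge0.9>1/\sqrt2$. Since $\Psi(g_t)\to\Psi(\infty)$, this gives $s\in\Sigma_-$. ∎

## V. Conclusions

A common random starting point avoids strict saddles when $\lambda_2\beta_t/\alpha_t\ge\ell+\mu$ for all $t$. For $d\ge2$, no smaller constant gives this guarantee on any connected graph, for either DGF or DGD. Assuming that the agents' Hessians are close does not lower the threshold.

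The capturing objectives are tuned, and we do not claim that capture survives generic perturbations of them. For DGF, the proof of sharpness uses a weight ratio that is initially constant. Theorem 4 shows that pure power laws also permit capture, but we have not determined the optimal constant for that narrower class in continuous time.

## Appendix

We use the Whitney–Glaeser extension theorem in the following form (see [13]). Let $E\subset\mathbb R^2$, and suppose that $g:E\to\mathbb R$ and $Y:E\to\mathbb R^2$ satisfy
$$|Y(p)-Y(q)|\le M|p-q|,\qquad|g(q)-g(p)-\langle Y(p),q-p\rangle|\le M|p-q|^2$$
for all $p,q\in E$. Then $g$ has a $C^1$ extension to $\mathbb R^2$ whose gradient equals $Y$ on $E$ and is $CM$-Lipschitz, where $C$ is an absolute constant.

**Lemma 10.** *Let $E\subset\mathbb R^2$ be closed, and suppose any two of its points are joined within $E$ by a path of length at most four times their distance. Let $\Delta$ be smooth near $E$, with $\|\nabla^2\Delta\|\le\omega$ on $E$ for some $\omega>0$. Let $E'\subset E$ have positive distance from $\mathbb R^2\setminus E$. Then some $\hat\Delta\in C^\infty(\mathbb R^2)$ equals $\Delta$ near $E'$ and satisfies $\|\nabla^2\hat\Delta\|\le C'\omega$, where $C'$ is an absolute constant.*

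*Proof.* Integration along the paths verifies the two inequalities above for $(\Delta,\nabla\Delta)$, with $M=8\omega$. Let $g$ be the resulting extension, and let $g_\delta$ be its mollification by an even kernel of width $\delta$. Then $\|\nabla^2g_\delta\|\le8C\omega$. Both $g-g_\delta$ and its gradient tend uniformly to zero as $\delta\to0$.

Choose a smooth function $0\le\vartheta\le1$ with bounded derivatives, supported in the interior of $E$ and equal to one near $E'$. Put $\hat\Delta=\vartheta g+(1-\vartheta)g_\delta$. This function is smooth, and $\|\nabla^2\hat\Delta\|\le8C\omega+o(1)$ as $\delta\to0$. ∎
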